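# STOCHASTIC APPROXIMATION WITH CORRELATED DATA OF INFINITE MEAN

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The linear Robbins–Monro recursion $W_{n+1}=W_n+\mu_n(P_n-F_nW_n)$ is studied for symmetric nonnegative definite matrices $F_n$ and nonincreasing gains $\mu_n\sim a/n$. Farden's almost sure convergence theorem and its successors require the $F_n$ to average to a finite matrix. That requirement is removed here.

If $\{F_n\}$ is stationary, ergodic and nondegenerate, and the averages of the errors $P_n-F_nw_0$ decay like a power of $n$, then $E[\|F_1\|/\log(e+\|F_1\|)]<\infty$ implies $W_n\to w_0$ a.s. The condition is exact: every law violating it is the marginal law of a stationary ergodic sequence for which $W_n$ is unbounded, even with independent normal errors. The exact condition is also found for a scale of slower error rates.

For instantaneous functions of a normal process with polynomially decaying covariances, convergence extends to power tails of index slightly below one. Here the large matrices must act in all directions, and the errors must be centered with a moment of order greater than one.

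*Key words and phrases.* Robbins–Monro procedure, almost sure convergence, infinite mean, ergodic data, long-range dependence.

## 1. Introduction

Let $\{F_n\}$ be random symmetric nonnegative definite $p\times p$ matrices, and let $\{P_n\}$ be random vectors. To find a vector $w_0$ for which the errors $C_n=P_n-F_nw_0$ average to zero, one may use the procedure of Robbins and Monro (1951),

$$W_{n+1}=W_n+\mu_n(P_n-F_nW_n),\qquad n\ge1. \tag{1}$$

The choice $F_n=X_nX_n'$, $P_n=s_nX_n$ gives the least mean squares algorithm of adaptive filtering. Throughout, $\mu_n$ is nonincreasing and $n\mu_n\to a\in(0,\infty)$.

Farden (1976) proved almost sure convergence of (1) without conditional expectation assumptions. His Theorem (3.2) assumes, among other things, that $n^{-1}\sum_{k\le n}F_k$ tends to a positive definite matrix $R$ and that $\sum\mu_kC_k$ converges. Györfi (1980) treated ergodic data, and Walk and Zsidó (1989) treated operators on a Banach space. Kouritzin (1996) showed, for $\mu_n=1/n$, that once $R$ exists the condition $n^{-1}\sum_{k\le n}C_k\to0$ is necessary and sufficient. Tadić (2004) and Kouritzin and Sadeghi (2015) obtained rates, the latter for data with heavy tails and long memory.

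All of these results need a finite $R$, and so exclude stationary regressors of infinite variance. A finite mean is also assumed in recent work on heavy-tailed gradients (Wang et al. (2021), Blanchet, Mijatović and Yang (2024), Nguyen et al. (2026)) and in the constant gain theory of Li and Wu (2026). Gains normalized by the data, as in Chen and Guo (1991), define a different algorithm.

The obstacle is that, without a finite mean, $\mu_n\|F_n\|$ can be unbounded. Infinitely many steps of (1) may then overshoot and magnify the error. We show that this can be tolerated up to a definite point. To our knowledge, convergence of (1) with these gains has not previously been established for matrices of infinite mean. Nonsymmetric matrices and other gains are not considered.

Section 2 lists the assumptions. Section 3 proves a sample path theorem that contains Farden's theorem and the sufficiency half of Kouritzin's. The main probabilistic result is Theorem (4.2), together with its converse, Theorem (6.1). For a class of functions $h$ ranging from the constants to the logarithm, they show that

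$$E\,\frac{\|F_1\|}{h(\|F_1\|)}<\infty$$

is the exact condition on a nondegenerate marginal law for convergence under all stationary ergodic dependence and all errors whose averages are $o(e^{-\delta h(n)})$, where $\delta>0$. The known theorem is the case of constant $h$. Theorem (4.5) passes beyond this boundary when the dependence is restricted and the tail is regular. Section 5 applies the results to adaptive filters and to data driven by long-memory normal processes.

## 2. Notation and basic assumptions

Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$. A prime denotes transposition, and inequalities between symmetric matrices are inequalities of quadratic forms. Intervals are intervals of integers, and $|J|$ is the cardinality of $J$. The letter $K$ denotes a finite constant that may change from line to line. In sample path arguments it may depend on the path.

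Assumptions (2.1) and (2.2) are always in force. Assumptions (2.3)–(2.5) concern a single sample path. Assumptions (2.6) and (2.7) replace them in Theorem (4.5).

**(2.1) ASSUMPTION.** *The sequence $\{W_n\}$ obeys the recursion of Section 1, each $F_n$ is symmetric and nonnegative definite, and $W_1,w_0\in\mathbb R^p$ are fixed.*

Put $V_n=W_n-w_0$, $S_n=\sum_{k\le n}C_k$ and $x_n=\mu_n\|F_n\|$. Then

$$V_{n+1}=(I-\mu_nF_n)V_n+\mu_nC_n,\qquad \|I-\mu_nF_n\|\le\max(1,x_n). \tag{1}$$

For $J=[k,n]$ write $Q_J=Q_{k,n}=(I-\mu_nF_n)\cdots(I-\mu_kF_k)$, with $Q_{n+1,n}=I$. If $\sigma=\sum_Jx_j\le1$, the terms of degree two or more in this product have total norm at most $e^\sigma-1-\sigma\le\sigma^2$. Hence

$$\|Q_J\|\le1-\lambda_{\min}\Big(\sum_J\mu_jF_j\Big)+\sigma^2. \tag{2}$$

This expansion is the device used by Farden (1976), following Albert and Gardner (1967). We measure the overshoots, the size of the steps and the errors by

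$$\omega_n=\prod_{k\le n}\max(1,x_k),\qquad b_n=1+\sum_{n<k\le2n}\min(x_k,1),\qquad c_n=\sup_{k\ge n}\frac{|S_k|}{k}.$$

**(2.2) ASSUMPTION.** *The positive constants $\mu_n$ are nonincreasing, and $n\mu_n\to a\in(0,\infty)$.*

We use a customary summation by parts. Set $Z_1=0$, $Z_{n+1}=\mu_nS_n$ and $U_n=V_n-Z_n$. Set $\theta_1=0$ and $\theta_n=1-\mu_n/\mu_{n-1}$ for $n\ge2$. Since $Z_{n+1}=(1-\theta_n)Z_n+\mu_nC_n$, iteration of (2.1.1) gives

$$U_{n+1}=Q_{l,n}U_l+\sum_{k=l}^nQ_{k+1,n}(\theta_kI-\mu_kF_k)Z_k,\qquad l\le n. \tag{1}$$

Moreover, $\theta_n\ge0$ and

$$|Z_{n+1}|\le Kc_n,\qquad \sum_{l<k\le n}\theta_k\le\log\frac{\mu_l}{\mu_n}\le K+\log\frac nl. \tag{2}$$

**(2.3) ASSUMPTION.** *There are numbers $0<\beta\le\gamma<\infty$ and disjoint intervals $J_1,J_2,\dots$ such that $|J_i|/\min J_i\to0$, the union of the $J_i$ has positive lower density, and*

$$\beta I\le|J_i|^{-1}\sum_{k\in J_i}F_k\le\gamma I\quad\text{for all }i.$$

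Farden's Assumption (2.5) imposes such bounds on intervals that cover all the positive integers. Here nothing is required between the intervals.

**(2.4) ASSUMPTION.** $\log\omega_n=o(\log n)$.

**(2.5) ASSUMPTION.** $\omega_{n^2}\,b_n\,c_n\to0$.

**(2.6) ASSUMPTION.** *There are constants $\chi\in(0,1)$, $d\ge1$ and $K$ such that the following holds for all large $N$. If $g_k$ is a Borel function of $F_k$ for $1\le k\le N$, and*

$$-1\le g_k\le N^\chi,\qquad E|g_k|\le N^{\chi-1},\qquad \sum_kE|g_k|\le\chi\log N,\qquad 0\le t\le\chi\log N, \tag{1}$$

*then*

$$\Pr\Big\{\prod_k(1+g_k)\ge\exp\Big(\sum_kEg_k+dt\Big)\Big\}\le Ke^{-t}. \tag{2}$$

For independent data, (2) is Markov's inequality with $d=1$. If the indices are split into $d$ classes, the event in (2) forces the product over some class to be at least $\exp(\sum_{\rm class}Eg_k+t)$. Thus $(d-1)$-dependent data satisfy the assumption. Lemma (5.3) verifies it for a class of long-memory data.

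**(2.7) ASSUMPTION.** *Each $F_n$ has the law of a matrix $F$ with $E\|F\|=\infty$. With $m(t)=E\min(\|F\|,t)$, there are $\lambda\in(0,1]$ and $\eta>0$ such that, for all large $t$,*

$$E\big[F\min(1,t/\|F\|)\big]\ge\lambda\,m(t)I,\qquad t\Pr\{\|F\|>t\}\le\eta\,m(t).$$

The ratio $t\Pr\{\|F\|>t\}/m(t)$ is familiar from the weak law for positive variables without a mean (Feller (1971), Chapter VII). If $\Pr\{\|F\|>t\}\sim Kt^{-\alpha}$ with $0<\alpha\le1$, it tends to $1-\alpha$.

## 3. Almost sure convergence of $W_n$ without a limiting matrix

**(3.1) LEMMA.** *Under Assumption (2.3) there are $\kappa>0$ and $K$ such that*

$$\|Q_{k,n}\|\le K(k/n)^\kappa\,\omega_n/\omega_{k-1},\qquad 1\le k\le n+1.$$

PROOF. Let $J=J_i$. The norm of a nonnegative definite matrix is at most its trace, so $\sum_Jx_j\le p\gamma|J|\mu_{\min J}\to0$. Also $\sum_J\mu_jF_j\ge\beta|J|\mu_{\max J}I$, and $\mu_{\max J}/\mu_{\min J}\to1$. For large $i$, (2.1.2) therefore gives

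$$\|Q_{J_i}\|\le\exp\Big(-\frac{a\beta}2\sum_{j\in J_i}\frac1j\Big). \tag{1}$$

Let $\mathcal J=\bigcup J_i$ and $N(j)=|\mathcal J\cap[1,j]|$. Choose $\rho>0$ with $N(j)\ge\rho j$ for large $j$. For $k\le n$, partial summation yields

$$\sum_{j\in\mathcal J\cap[k,n]}\frac1j\ge-1+\sum_{j=k}^{n-1}\frac{N(j)}{j(j+1)}\ge\rho\log\frac nk-K.$$

The finitely many $J_i$ for which (1) fails, and the at most two that are cut by the ends of $[k,n]$, contribute a bounded amount to the left side. Apply (1) to the other $J_i$ in $[k,n]$, and (2.1.1) to every remaining factor. The lemma follows with $\kappa=a\beta\rho/2$. ∎

**(3.2) THEOREM.** *On every sample path satisfying Assumptions (2.3)–(2.5), $W_n\to w_0$.*

PROOF. Use (2.2.1) with $l=1$, and note that $x_k/\omega_k\le\min(x_k,1)$. Group the terms with $2^j<k\le2^{j+1}$. By Lemma (3.1) and (2.2.2),

$$|U_{n+1}|\le K\omega_n\Big(n^{-\kappa}+\sum_{2^j<n}(2^j/n)^\kappa\,b_{2^j}c_{2^j}\Big).$$

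The sequence $b_lc_l$ is bounded, by Assumption (2.5). Hence the first term and the terms with $2^j\le\sqrt n$ contribute at most $K\omega_nn^{-\kappa/2}$, which tends to zero by Assumption (2.4).

In the remaining terms $\omega_n\le\omega_{4^j}$. They contribute at most $K\sup_{l>\sqrt n}\omega_{l^2}b_lc_l$, which also tends to zero. Finally, $Z_n\to0$ because $c_n\to0$. ∎

**(3.3) COROLLARY (Farden, Kouritzin).** *If $n^{-1}\sum_{k\le n}F_k\to R$ with $R$ positive definite, and $S_n/n\to0$, then Assumptions (2.3)–(2.5) hold, and $W_n\to w_0$.*

PROOF. Here $x_n\to0$, so $\omega_n$ is bounded. Taking traces shows that $b_n$ is bounded. This gives (2.4) and (2.5).

Let $r_n=\sup_{k\ge n}\|k^{-1}\sum_{j\le k}F_j-R\|$ and $\ell=1+\lfloor n\sqrt{r_n}\rfloor$, so that $\ell=o(n)$. The average of $F_k$ over $(n,n+\ell]$ is within $2\sqrt{r_n}+r_n$ of $R$. Consecutive intervals of this form, starting from a large $n$, satisfy (2.3). ∎

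Convergence of $\sum\mu_kC_k$ implies $S_n/n\to0$ by Kronecker's lemma. Farden's hypotheses therefore imply those of the corollary.

## 4. Sufficient conditions on the distribution of the data

Call $F$ *nondegenerate* if $\Pr\{Fv\ne0\}>0$ for every $v\ne0$. Call $h:[0,\infty)\to[1,\infty)$ *admissible* if it is nondecreasing and, as $t\to\infty$,

$$h(t^2)=O(h(t)),\qquad h(t)=O(\log t).$$

Examples are $1$, $\log\log(e^e+t)$, and $\log^\alpha(e+t)$ for $0<\alpha\le1$.

**(4.1) LEMMA.** *If $\{F_n\}$ is stationary and ergodic and $F_1$ is nondegenerate, then Assumption (2.3) holds a.s.*

PROOF. The mean of $F_1/(1+\|F_1\|)$ is positive definite. By the ergodic theorem, $F_1+\dots+F_\ell$ is a.s. positive definite for large $\ell$. So there are constants $\ell,\beta,\gamma>0$ for which the event

$$\beta I\le\ell^{-1}(F_n+\dots+F_{n+\ell-1})\le\gamma I$$

has positive probability. The times $n$ at which it occurs have positive density a.s. Repeatedly take the first such $n$ not yet covered, and select $[n,n+\ell-1]$. The selected intervals are disjoint and cover all these times. ∎

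**(4.2) THEOREM.** *Let $\{F_n\}$ be stationary and ergodic, with $F_1$ nondegenerate. Let $h$ be admissible, and suppose that*

$$E\big[\|F_1\|/h(\|F_1\|)\big]<\infty. \tag{1}$$

*Then $W_n\to w_0$ a.s. on the event that $S_n/n=o(e^{-\delta h(n)})$ for some $\delta>0$. The errors may depend on $\{F_n\}$ in any way.*

PROOF. For $y\ge1$, splitting the sum at $\sqrt y$ gives

$$\sum_{n\le y}\frac{\log(y/n)}{h(n)}\le\sqrt y\log y+\frac y{h(\sqrt y)}\le\frac{Ky}{h(y)}. \tag{2}$$

Since $x_n\le K\|F_n\|/n$, (1) and (2) show that $\sum_n(\log^+x_n)/h(n)$ has finite mean. It therefore converges a.s. As $h$ is nondecreasing, it follows that, a.s., for every $\varepsilon>0$,

$$\log\omega_n\le K_\varepsilon+\varepsilon h(n). \tag{3}$$

This gives Assumption (2.4). It also gives $\omega_{n^2}=O(e^{\varepsilon h(n)})$ for every $\varepsilon>0$.

Next, $\min(y,k)\le Kh(k)\,y/h(y)$ for $y\ge0$ and $k\ge1$. For $y\le k^2$ this holds because $h(y)\le Kh(k)$. For $y>k^2$ it holds because $k<\sqrt y\le Ky/h(y)$. By the ergodic theorem,

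$$b_n\le1+\frac{Kh(2n)}n\sum_{k\le2n}\frac{\|F_k\|}{h(\|F_k\|)}=O(h(n))\quad\text{a.s.}$$

On the stated event $c_n=o(e^{-\delta h(n)})$, so Assumption (2.5) holds. Apply Lemma (4.1) and Theorem (3.2). ∎

The next lemma supplies the polynomial error rate needed when $h$ is the logarithm.

**(4.3) LEMMA.** *Let $0<\zeta\le1$. Suppose that $\sup_nE|C_n|^{1+\zeta}<\infty$ and that $E|S_{n+\ell}-S_n|\le K\ell^{1-\zeta}$ for all $n\ge0$, $\ell\ge1$. Then $c_n=O(n^{-\delta})$ a.s. for every $0<\delta<\zeta/4$.*

PROOF. Let $N=\ell^2$, and cut $[1,N]$ into $\ell$ intervals $B$ of length $\ell$. Then

$$\max_{n\le N}|S_n|\le\sum_B\Big|\sum_{k\in B}C_k\Big|+\max_B\sum_{k\in B}|C_k|.$$

The mean of the right side is at most $K\ell^{2-\zeta}+K\ell^{1+1/(1+\zeta)}\le KN^{1-\zeta/4}$. Apply Markov's inequality and the Borel–Cantelli lemma along $N=4^j$. ∎

**(4.4) COROLLARY.** *Let $\{F_n\}$, not necessarily stationary, satisfy Assumption (2.3) a.s. Suppose that $\Pr\{\|F_n\|>t\}\le\Pr\{T>t\}$ for all $n$ and $t$, where $T\ge0$ and $E[T/\log(e+T)]<\infty$. If $\{C_n\}$ satisfies the hypotheses of Lemma (4.3), then $W_n\to w_0$ a.s.*

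PROOF. The proof of (4.2.3) uses only the marginal laws, so $\omega_n=n^{o(1)}$ a.s. For $0<\varepsilon<1$,

$$\sum_nn^{-\varepsilon}E\min(x_n,1)\le K\,E\big[T^{1-\varepsilon/2}\big]\sum_nn^{-1-\varepsilon/2}<\infty.$$

Hence $b_n=n^{o(1)}$ a.s. Apply Lemma (4.3) and Theorem (3.2). ∎

Centered errors with bounded variances and polynomially decaying covariances satisfy Lemma (4.3). For such errors, the covariance conditions on $\rho_F$ and $\rho_{FC}$ in Farden's Corollary (4.5) can thus be replaced by a tail bound that allows an infinite mean.

The last result of this section allows tails too heavy for (4.2.1) with any admissible $h$. Its proof balances overshoots against contraction over much shorter stretches of time.

**(4.5) THEOREM.** *Let Assumptions (2.6) and (2.7) hold, and put $\tau_n=\sum_{k\le n}E\min(x_k,1)$. Then $\tau_n=O(n^\eta)$. There are $\eta_0=\eta_0(p,\lambda,\chi,d)>0$ and $A=A(p,\lambda,d)$ such that, if $\eta\le\eta_0$, then $W_n\to w_0$ a.s. on the event $\{\tau_n^Ac_n\to0\}$. In particular, $S_n/n=O(n^{-\delta})$ suffices when $\delta>A\eta$.*

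PROOF. Set

$$s=\frac\lambda{72p^2},\qquad A_0=\frac{256d}{\lambda s},\qquad A=2A_0+2,$$

and fix $\varepsilon\in(0,1)$ so that

$$p\sqrt\varepsilon\,\big(2s+d+d\log(2p^2)\big)\le\lambda s/32. \tag{1}$$

We take $\eta_0\le\min(1/4,\chi/2)$, and reduce it finitely many times below.

*Step 1: one observation.* Let $\phi_k=E\min(x_k,1)=\mu_km(1/\mu_k)$. The derivative of $m$ is $\Pr\{\|F\|>t\}$ a.e., so $t^{-\eta}m(t)$ is eventually nonincreasing. Also $m(t)\to\infty$. Therefore

$$\phi_k=O(k^{\eta-1}),\qquad\tau_n=O(n^\eta),\qquad k\phi_k\to\infty.$$

For large $k$, Assumption (2.7) gives

$$\Pr\{x_k>u\}\le\eta\phi_k\max(1,u^\eta)/u,\qquad u\ge\varepsilon. \tag{2}$$

Define

$$M_k=\mu_kF_k1\{x_k\le\varepsilon\},\qquad v_k=(1+\log^+x_k)1\{x_k>\varepsilon\}.$$

Then $E\|M_k\|\le\phi_k$. Use Assumption (2.7) at $t=\varepsilon/\mu_k$. For small $\eta_0$ and large $k$, it gives

$$EM_k\ge(\lambda-\eta)\mu_km(\varepsilon/\mu_k)I\ge(\lambda-\eta)\varepsilon^\eta\phi_kI\ge\tfrac12\lambda\phi_kI.$$

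Integration of (2) gives

$$E(e^{v_k/2}-1)\le2E\big[\max(1,x_k)^{1/2};\,x_k>\varepsilon\big]\le2\eta\phi_k(\varepsilon^{-1}+2). \tag{3}$$

*Step 2: one block.* From a large index on, cut the integers into consecutive blocks $B$ with $s\le\sum_B\phi_k\le2s$. Let $\Delta_B$ be the largest absolute entry of $\sum_B(M_k-EM_k)$.

Suppose that $p\Delta_B\le\lambda s/4$ and that $x_k\le\varepsilon$ throughout $B$. Then $(\lambda s/4)I\le\sum_B\mu_kF_k\le3sI$, and $\sum_Bx_k\le3ps$. Since $(3ps)^2=\lambda s/8$, (2.1.2) gives $\|Q_B\|\le1-\lambda s/8$. If either supposition fails, we still have $\log\|Q_B\|\le\sum_B\log^+x_k$. So in every case

$$\log\|Q_B\|\le-\frac{\lambda s}8+p\Delta_B+\sum_Bv_k. \tag{4}$$

Bounding $\sum_B\|M_k\|$ by a trace, we also obtain

$$\sum_B\log(1+x_k)\le2ps+p\Delta_B+\sum_Bv_k. \tag{5}$$

*Step 3: runs of blocks.* Group the blocks into consecutive runs $I_1,I_2,\dots$, where $I_j$ consists of $r=r_j=\lceil A_0\log(j+1)\rceil$ blocks. We claim that, a.s., for all large $j$,

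$$p\sum_{B\subset I_j}\Delta_B\le\frac{\lambda sr}{32},\qquad\sum_{k\in I_j}v_k\le\frac{\lambda sr}{32}. \tag{6}$$

Write $I_j=[n_j,N]$. Since $sj\le\tau_N=O(N^\eta)$, we have $r\le2A_0\eta\log N$ for large $j$. Since $\sum_{I_j}\phi_k\le2sr$ and $k\phi_k\to\infty$, we have $\log(N/n_j)=o(r)$. Consequently $\phi_k\le N^{\eta-1+o(1)}$ on $I_j$.

We apply Assumption (2.6) twice, with $g_k=0$ off $I_j$. Each time $-1\le g_k\le N^\chi$ for large $N$, and $E|g_k|\le K_1\phi_k$ and $t\le K_1r$, where $K_1$ depends only on $p,\lambda,d$. Thus (2.6.1) holds for small $\eta_0$ and large $j$.

First choose a matrix entry and a sign for each block of $I_j$. There are $(2p^2)^r$ choices. Let $y_k$ be the chosen signed entry of $M_k$, and put $g_k=\exp(y_k/\sqrt\varepsilon)-1$. Since $|y_k|\le\varepsilon$ and $E|y_k|\le\phi_k$,

$$Eg_k\le Ey_k/\sqrt\varepsilon+\phi_k,\qquad E|g_k|\le2\phi_k/\sqrt\varepsilon.$$

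Take $t=r+r\log(2p^2)$. Outside an event of probability $Ke^{-r}$, every choice satisfies

$$\sum_{I_j}(y_k-Ey_k)\le\sqrt\varepsilon\,(2sr+dt).$$

The maximum of the left side over the choices is $\sum_B\Delta_B$. By (1), this is the first inequality of (6).

Next take $g_k=(e^{v_k/2}-1)1\{x_k\le N^\chi\}$ and $t=\lambda sr/(128d)\ge2\log(j+1)$. By (3), $\sum Eg_k\le\lambda sr/128$ if $\eta_0$ is small. Hence the second inequality of (6) holds outside an event of probability $K(j+1)^{-2}$, provided that no $x_k$ in $I_j$ exceeds $N^\chi$. By (2), this proviso fails with probability at most $rN^{-3\chi/4}$. That is $O(j^{-3/2}\log j)$, because $j=O(N^{\chi/2})$.

All the exceptional probabilities are summable in $j$, which proves the claim.

*Step 4: convergence.* By (4)–(6), a.s. for all large $j$,

$$\|Q_{I_j}\|\le e^{-\lambda sr_j/16}\le\tfrac12,\qquad\Pi_j:=\prod_{k\in I_j}(1+x_k)\le e^{r_j}\le Kj^{A_0}.$$

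Use (2.2.1) with $l=n_j$ and $n\in I_j$. Telescoping gives $\sum_{k=n_j}^n\|Q_{k+1,n}\|x_k\le\Pi_j$, and (2.2.2) gives $\sum_{I_j}\theta_k\le Kr_j$. So the sum in (2.2.1) has norm at most $Kj^{A_0+1}c_{n_j-1}$. On the stated event this is $o(j^{-A_0-1})$, since $\tau_{n_j-1}\ge s(j-1)$. Thus

$$|U_{n_{j+1}}|\le\tfrac12|U_{n_j}|+o(j^{-A_0-1}),$$

and hence $|U_{n_j}|=o(j^{-A_0-1})$. Finally, uniformly for $n\in I_j$, $|U_{n+1}|\le\Pi_j|U_{n_j}|+o(1)\to0$. Also $Z_n\to0$. ∎

## 5. Application of Theorems (4.2) and (4.5)

**(5.1) Adaptive filters with ergodic input.** Let $s_n=X_n'w_0+\xi_n$. For a fixed window length $L$, put

$$F_n=L^{-1}\sum_{j=n-L+1}^nX_jX_j',\qquad P_n=L^{-1}\sum_{j=n-L+1}^ns_jX_j.$$

Suppose that $\{X_n\}$ is stationary and ergodic, that $X_1$ is not confined to a proper subspace, and that

$$E\big[|X_1|^2/\log(e+|X_1|)\big]<\infty. \tag{1}$$

Suppose that $\{\xi_n\}$ is independent of $\{X_n\}$, with $|E\xi_j\xi_k|\le K(1+|j-k|)^{-\nu}$ for some $\nu\in(0,1)$. *Then $W_n\to w_0$ a.s.*

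To see this, let $B$ be an interval of length $\ell$. Given $\{X_n\}$, the second moment of $|\sum_BX_k\xi_k|$ is at most $K\ell^{1-\nu}\sum_B|X_k|^2$. Define $r\in(1,2)$ by $1/r=1/2+\nu/4$. Then

$$E\Big(\sum_B|X_k|^2\Big)^{1/2}\le E\Big(\sum_B|X_k|^r\Big)^{1/r}\le K\ell^{1/r}.$$

So $E|\sum_BX_k\xi_k|\le K\ell^{1-\nu/4}$, and Lemma (4.3) applies with $\zeta=\nu/4$. The assertion follows from Theorem (4.2) with $h(t)=\log(e+t)$.

**(5.2) Functions of a normal process.** Let $Y_1,Y_2,\dots$ be jointly normal vectors in $\mathbb R^q$, each standard normal, such that

$$\|EY_jY_k'\|\le K_0|j-k|^{-\nu},\qquad j\ne k, \tag{1}$$

for some $\nu\in(0,1)$, however small. We use two known inequalities. If $\|EY_jY_k'\|\le\rho$, then for real Borel functions $f=f(Y_j)$ and $g=g(Y_k)$,

$$E|fg|\le\|f\|_{1+\rho}\|g\|_{1+\rho},\qquad|\operatorname{Cov}(f,g)|\le\rho\|f\|_2\|g\|_2, \tag{2}$$

whenever the norms are finite. The first is the hypercontractive inequality of Nelson (1973); see Chen, Dafnis and Paouris (2015), Theorem 1(i). For the second see Kolmogorov and Rozanov (1960).

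The near independence of rare events in a normal sequence goes back to Berman (1964); see also Holst and Janson (1990). The next lemma is the form of this principle that we need.

**(5.3) LEMMA.** *If (5.2.1) holds and each $F_k$ is a Borel function of $Y_k$, then Assumption (2.6) holds with $\chi=\nu/24$ and with $d$ depending only on $K_0$ and $\nu$.*

PROOF. Put $\rho=\nu/16$, and choose a positive integer $D$ with $K_0D^{-\nu}\le\rho$. Cut $[1,N]$ into $M\le2N^{\nu/4}$ consecutive intervals of length $L=\lceil N^{1-\nu/4}\rceil$, the last possibly shorter. Classify each index by its residue modulo $D$ and by the parity of its interval. There are $d=2D$ classes. By the remark after Assumption (2.6), it suffices to prove (2.6.2) for a single class, with $t$ in place of $dt$.

Call the nonempty intersections of this class with the intervals *cells*. Different cells are at least $L$ apart. Replace $g_k$ by $g_k1\{|Y_k|\le\log N\}$. This alters the product with probability $O(N^{-1})$, and alters $\sum Eg_k$ by $O(N^{-1})$.

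For a cell $B$, let

$$G_B=\sum_{k\in B}g_k,\qquad H_B=\sum_{k<l,\ k,l\in B}|g_kg_l|.$$

By (5.2.2) and (2.6.1), each term of $H_B$ has mean at most $N^{2\chi-2/(1+\rho)}\le N^{2\chi-2+2\rho}$. There are at most $NL$ such terms in all. Hence

$$\sum_BEH_B\le2N^{2\chi-\nu/8}=2N^{-\chi}. \tag{1}$$

Define $\Xi=\prod_B(1+G_B+9H_B)$. Every factor is nonnegative. Indeed, the negative parts $g_k^-$ lie in $[0,1]$, and Bonferroni's inequality gives $1+G_B+H_B\ge\prod_B(1-g_k^-)$.

Suppose that $H_B\le1$. Put $u=\max_B|g_k|$ and $z=\sum_B|g_k|-u$. Then $uz\le H_B$ and $z^2\le2H_B$, so

$$\prod_B(1+g_k)-1-G_B\le(1+u)e^z-1-u-z\le e^z(uz+z^2/2)\le9H_B.$$

In view of (1), it follows that $\prod(1+g_k)\le\Xi$ outside an event of probability $2N^{-\chi}\le2e^{-t}$. By Markov's inequality, it remains to show that $E\Xi\le K\exp(\sum Eg_k)$.

Expand $\Xi$ into monomials. Each involves at most two vectors $Y_k$ from any cell, and vanishes unless all its vectors have norm at most $\log N$. Let $T$ be the covariance matrix of these vectors. Let $T_0$ be obtained from $T$ by deleting the covariances between different cells. Then

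$$T_0\ge(1-\rho)I,\qquad\|T-T_0\|\le2MK_0L^{-\nu}.$$

Where the monomial is nonzero, the logarithms of the two normal densities therefore differ by at most

$$KM^2L^{-\nu}\log^2N=O(N^{-\nu/5}).$$

Under $T_0$ the cells are independent. Summing over the monomials and using (1), we get

$$\begin{aligned}E\Xi&\le\prod_B(1+EG_B+9EH_B)+KN^{-\nu/5}\prod_B\Big(1+\sum_{k\in B}E|g_k|+9EH_B\Big)\\&\le K\exp\Big(\sum Eg_k\Big)+KN^{\chi-\nu/5}.\end{aligned}$$

The last term is absorbed by the one before it, because $\exp(\sum Eg_k)\ge N^{-\chi}$ and $2\chi<\nu/5$. ∎

**(5.4) COROLLARY.** *Let $(F_n,P_n)=\Phi(Y_n)$, where $\Phi$ is Borel and $\{Y_n\}$ is as in (5.2). Suppose that $EC_1=0$ and $E|C_1|^{1+\zeta}<\infty$ for some $\zeta\in(0,1]$. There is $\eta_1=\eta_1(p,\lambda,K_0,\nu,\zeta)>0$ such that, if Assumption (2.7) holds with $\eta\le\eta_1$, then $W_n\to w_0$ a.s.*

PROOF. In a sum of $\ell$ consecutive errors, split each $C_k$ according to whether $|C_k|\le\ell^{\nu/4}$, and center both parts. By (5.2.2), the sum of the bounded parts has $L^2$ norm at most $K\ell^{\nu/4}\ell^{1-\nu/2}$. The sum of the other parts has $L^1$ norm at most $K\ell^{1-\nu\zeta/4}$. Lemma (4.3), with $\nu\zeta/4$ in place of $\zeta$, gives $c_n=O(n^{-\nu\zeta/17})$ a.s. Apply Lemma (5.3) and Theorem (4.5), with $\eta_1=\min(\eta_0,\nu\zeta/(18A))$. ∎

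For example, let $q=p+1$. Transform the first $p$ coordinates of $Y_n$ radially into a spherical Student vector $X_n$ with $f\le2$ degrees of freedom, and let $\xi_n$ be the last coordinate. Take $F_n=X_nX_n'$ and $C_n=X_n\xi_n$.

Assumption (2.7) holds with $\lambda=1/p$ and any $\eta>1-f/2$. For $f>3/2$, the conditions on the errors hold with $\zeta=1/2$. Hence there is $f_0=f_0(p,K_0,\nu)<2$ such that the least mean squares algorithm converges a.s. for every $f\in(f_0,2]$. These regressors have infinite variance and violate even (5.1.1).

## 6. An almost sure divergence result

**(6.1) THEOREM.** *Let $h$ be admissible. Let $\pi$ be any law on the symmetric nonnegative definite matrices with $\int\|F\|/h(\|F\|)\,\pi(dF)=\infty$. There is a stationary ergodic Markov chain $\{F_n\}$ with marginal law $\pi$ for which the following hold.*

*(a) There are errors with $S_n/n=o(e^{-\delta h(n)})$ for every $\delta>0$ and $\sup_n|W_n|=\infty$ a.s.*

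*(b) If $h(t)=\log(e+t)$, then $\sup_n|W_n|=\infty$ a.s. also when the $C_n$ are independent standard normal vectors, independent of $\{F_n\}$.*

The chain holds each value for a random time. Li and Wu (2026) use such a chain, with a constant holding probability, to destroy the moments of a constant gain algorithm. Here the holding probability depends on the state.

PROOF. Put $q(F)=1/(2h(\|F\|))$, $\bar q=\int q\,d\pi$ and $d\tilde\pi=q\,d\pi/\bar q$. Let $F_1$ have law $\pi$. From state $F$, draw a new state from $\tilde\pi$ with probability $q(F)$, and otherwise remain at $F$. The law $\pi$ is invariant. A bounded harmonic function $f$ satisfies $f=(1-q)f+q\int f\,d\tilde\pi$ and so is constant. Hence the chain is ergodic.

Let $G_i$ be the $i$th new draw, first used at time $t_i$, and let $L_i=t_{i+1}-t_i$. The pairs $(G_i,L_i)$ are independent and identically distributed, with

$$E\|G_i\|=\infty,\qquad EL_i=1/\bar q,\qquad\Pr\{L_i>\ell\mid G_i\}=(1-q(G_i))^\ell.$$

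In particular, $t_i/i\to1/\bar q$ a.s. For every integer $D\ge1$, Bernoulli's inequality gives

$$\Pr\big\{\|G_i\|\ge Di,\ L_i>\lceil Dh(i)\rceil\big\}\ge2^{-D-1}\Pr\{\|G_i\|\ge Di\}.$$

The sum over $i$ diverges. So, a.s., for every $D$ these events occur infinitely often.

For each $D$ select such an index $i=i(D)$, with $i(D+1)\ge i(D)+2$. Write $t=t_i$ and $\ell=\lceil Dh(i)\rceil$, and take $i$ so large that $\ell\le t$ and $2t\le i^2$. For large $D$ and $t\le n\le t+\ell$,

$$F_n=G_i,\qquad x_n\ge\mu_{2t}Di\ge3,\qquad h(n)\le Kh(i).$$

Let $u$ be a unit eigenvector for the largest eigenvalue of $G_i$. At these times,

$$u'V_{n+1}=(1-x_n)\,u'V_n+\mu_nu'C_n,\qquad|1-x_n|\ge2. \tag{1}$$

For (a), at each selected index set $C_t=\pm t2^{-\ell/2}u$ and $C_{t+\ell+1}=-C_t$. Let all other errors vanish. Then $S_n=0$ outside the intervals $[t,t+\ell]$, and inside them $|S_n|/n\le2^{-Dh(i)/2}$. Since $D\to\infty$, the stated rate holds. Choose the signs successively so that $|u'V_{t+1}|\ge\mu_t|C_t|$. By (1),

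$$|V_{t+\ell+1}|\ge t\mu_t2^{\ell/2}\to\infty.$$

For (b), condition on $\{F_n\}$. By (1), $u'V_{t+\ell+1}$ is normal with standard deviation at least $\mu_t2^\ell\ge\mu_ti^{D\log2}$, which tends to infinity. Hence, for every finite $M$, the event $\{\sup_n|V_n|\le M\}$ has conditional probability zero. ∎

**(6.2) REMARKS.** The chain can be run on regressors instead of matrices. The proof of (b) then applies to $F_n=X_nX_n'$ and $C_n=X_n\xi_n$, with independent standard normal $\xi_n$. Thus (5.1.1) is exact as well. In particular, the Student laws that give convergence in Section 5 give divergence under a different dependence.

Some bound on $\eta$ is needed in Corollary (5.4). Let $p=1$, let the $F_n$ be independent with $\Pr\{F_n>t\}=t^{-1/2}$ for $t\ge1$, and let the errors be as in (b). Assumption (2.7) holds for every $\eta>1/2$. By the Borel–Cantelli lemma, $\limsup F_n/n^2=\infty$ a.s. Given $\{F_n\}$, the variable $V_{n+1}$ is normal with standard deviation at least $\mu_{n-1}|1-x_n|$, so $W_n$ is a.s. unbounded. The best values of $\eta_0$ and $\eta_1$ are not determined here.
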